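# A decomposition algorithm with logarithmic expected tree size for randomly perturbed nonconvex stochastic programs with Lipschitz recourse

Claude

*Autonomous unpublished manuscript*

**Abstract**
We study reduced-space branch and bound (BB) for nonconvex two-stage stochastic programs with $d$ first-stage variables, $S$ equally likely scenarios, and absolute tolerance $\epsilon$. We assume that the model is definable (for instance, semialgebraic) and smooth in the first-stage variables, and that the recourse value is finite and Lipschitz. We also assume that linear costs and the right-hand sides of the linking constraints carry independent perturbations with bounded densities. Both stages may contain integer variables, and no convexity, uniqueness, or second-order condition is imposed. We show that the recourse functions, although nonsmooth, are affine up to second order in expectation. We then give a BB scheme whose subproblems contain at most $d$ scenarios and which generates $O(\log(1/\epsilon))$ nodes in expectation. The constant depends on the scenario model and the density bound, but not on $S$. The group size is optimal to within a small additive constant. Groups of $d-1$ scenarios give $O(\log^2(1/\epsilon))$ expected nodes. For $d\ge4$, there are instances on which every Lagrangian bound with groups of at most $d-3$ scenarios needs $\Omega(\epsilon^{-1/2})$ expected nodes, for any linear multipliers and any branching on boxes. Without grouping, the logarithmic bound still holds for $\epsilon\ge S^{-2}$.

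**Keywords** Stochastic NLP · Global optimization · Cluster problem · Smoothed analysis

## 1 Introduction

We study the cost of certifying global optimality in two-stage stochastic nonlinear programs by scenario decomposition. Our starting point is the algorithm of Cao and Zavala [3], which branches only on the $d$ first-stage variables and obtains its bounds from single-scenario subproblems. They prove convergence, and they anticipate that the tree remains manageable as the number of scenarios $S$ grows. The difficulty is the dependence on the tolerance $\epsilon$. Their wait-and-see bound has an error of order $h$ on a box of width $h$. Such bounds suffer from the *cluster problem* [12,13,21]: about $\epsilon^{-d/2}$ boxes accumulate even around a nondegenerate minimizer. The usual remedy is a bound with an error of order $h^2$.

One class of methods tightens the bound by putting multipliers on the non-anticipativity constraints [4,15]. Robertson, Cheng, and Scott [18] analyzed these methods together with that of [3]. They obtained first-order convergence for Lipschitz recourse functions, and second-order convergence for an idealized Lagrangian scheme with smooth recourse functions. Recourse functions are rarely smooth, because active sets and global minimizers change with the first-stage decision. The method in [14] improves the convergence order by branching on second-stage variables as well, so its search space grows with $S$. Another class of methods uses nonlinear cuts or nonlinear multipliers [23,24]. These converge under weak assumptions, but the iteration bounds in [24] for Lipschitz problems are of order $\epsilon^{-d}$.

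Other guarantees are known for special problem classes. Two-stage mixed-integer quadratic programs with few linking variables and small blocks can be solved in polynomial time [7]. For random two-stage binary packing programs, dual decomposition produces a tree of quasi-polynomial size with high probability [8]. Neither result addresses clustering under general nonconvex recourse.

We show that decomposition can avoid clustering, uniformly in $S$, without smooth recourse functions. Our setting is that of smoothed analysis [20]. The scenarios are arbitrary members of a fixed definable family that is smooth in the first-stage variables and has finite Lipschitz recourse values. Linear costs and linking right-hand sides are then perturbed independently. Under these assumptions we prove three results.

1. On a box of width $h$, each recourse function is within $O(h^2)$ of an affine function in expectation (Theorem 1). Lagrangian bounds therefore have second order in expectation, even with multipliers taken from finite differences.
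2. If $d$ adaptively chosen scenarios remain coupled at each node, the expected number of nodes is $O(\log(1/\epsilon))$, uniformly in $S$ (Theorem 2). An expected $O(S\log(1/\epsilon))$ subproblems of fixed size thus certify global optimality. No coupling is needed when $\epsilon\ge S^{-2}$.
3. With groups of $k$ scenarios, where $1\le k\le d-3$, even optimal groups, linear multipliers, and box branching can require $\Omega(\epsilon^{1-(d-k)/2})$ nodes in expectation (Theorem 3).

The components of the algorithm have precedents. The affine underestimators are cuts of Lagrangian type [25]. Scenario groups are used in [19], and partial Benders decomposition retains scenarios in a master problem [6]. To our knowledge, the three results above are new.

Section 2 states the assumptions and the bounding problems. Section 3 presents the BB scheme and bounds its tree size. Section 4 establishes the limits of decomposition, and Sect. 5 discusses what remains open.

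## 2 Basic nomenclature and setting

The problem under study is

$$z=\min_{x\in X}F(x),\qquad F(x):=c^Tx+\frac1S\sum_{s\in\mathcal S}Q_s(x),\tag{2.1}$$

where $\mathcal S:=\{1,\dots,S\}$ and $X\subseteq X_0:=[0,1]^d$. The recourse functions are $Q_s(x):=v_{\theta_s}(x,\xi_s)$, where for $\xi=(q,b)\in\mathbb R^{n_\xi}$,

$$v_\theta(x,\xi):=\min_{y\in Y_\theta}\ f_\theta(x,y)+q^TPy\quad\text{s.t.}\quad g_\theta(x,y)-b\in\mathcal K.\tag{2.2}$$

The set $\mathcal K$ is a product of copies of $(-\infty,0]$ and $\{0\}$, so the linking constraints may be inequalities or equalities. The fixed matrix $P$ selects the variables whose costs are perturbed. Either $q$ or $b$ may be absent. The parameters $\theta_s$ are arbitrary and deterministic, and all nominal costs are included in $f_\theta$. The sets $X$ and $Y_\theta$ may encode nonconvex constraints and integrality restrictions.

We write $\|\cdot\|$ for the maximum norm, and Lipschitz constants refer to this norm. *Definable* means definable in a fixed o-minimal expansion of the real field [9]. This covers semialgebraic models, as well as models that also use exponentials, logarithms, and analytic functions restricted to compact boxes. Fix $L\ge1$ and $\phi\ge1$.

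**Assumption 1** The set $X$ is nonempty, compact, and definable. The sets $Y_\theta$ are compact, the functions $f_\theta,g_\theta$ are continuous on $X_0\times Y_\theta$, and all three are jointly definable in $(\theta,x,y)$. Each component $\chi$ of $(f_\theta,g_\theta)$ is differentiable in $x$, with

$$\|\nabla_x\chi(x,y)\|_1\le L,\qquad \|\nabla_x\chi(x,y)-\nabla_x\chi(x',y')\|_1\le L\big(\|x-x'\|+\|Py-Py'\|\big).$$

**Assumption 2** Each $v_\theta$ is finite and $L$-Lipschitz on $X_0\times[-2,2]^{n_\xi}$.

**Assumption 3** The vectors $c\in[-1,1]^d$ and $\xi_1,\dots,\xi_S\in[-1,1]^{n_\xi}$ are independent, and each has a density bounded by $\phi$.

Assumption 1 asks for cost perturbations only on the second-stage variables that appear in $\nabla_xf_\theta$ or $\nabla_xg_\theta$. Assumption 2 is a complete recourse condition, and it is stronger than the local Lipschitz assumption in [3]. It holds, after enlarging $L$, whenever $Py$ is uniformly bounded and the linking constraints have slack variables with a fixed linear penalty. In that case $v_\theta$ is a minimum of uniformly Lipschitz functions over a fixed set. Assumption 3 allows the $\xi_s$ to be Monte Carlo samples or small perturbations of given scenarios. All guarantees concern the perturbed instance.

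These assumptions are in force throughout. The letter $C$ denotes positive constants that may change from line to line. They depend only on the *model*, meaning the dimensions, $L,X,P,\mathcal K$, and the family $(f_\theta,g_\theta,Y_\theta)$, and on the group size $k$ introduced below. They never depend on $S,\epsilon,\phi$, the choice of the $\theta_s$, or the node.

Let $\mathcal N(A,\delta)$ be the least number of closed axis-parallel cubes of side $\delta$ that cover $A$. We use the following known facts.

* **(F1)** [9] The domain of a definable function splits into finitely many definable $C^1$ manifolds on which the function is $C^1$. The boundary of a definable subset of $\mathbb R^n$ has dimension less than $n$. A definable set with an $i$-dimensional projection and fibers of dimension at most $j$ has dimension at most $i+j$. The members of a definable family have a uniformly bounded number of connected components.
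* **(F2)** [17, Sect. 5] For each definable family of subsets of a bounded box there is a constant $C$ with the following property. Every member $A$ of dimension at most $j$ is the union of the images of at most $C$ definable $C$-Lipschitz maps on $(0,1)^j$. In particular, $\mathcal N(A,\delta)\le C\delta^{-j}$ for $0<\delta\le1$.
* **(F3)** [1,2] For each definable family of subsets of $\mathbb R^j$ there is a constant $C$ such that the points of $\mathbb R^j$ realize at most $Cn^j$ membership patterns with respect to any $n$ members.

For a box $D\subseteq X_0$, we measure the nonlinearity of $Q_s$ by

$$\operatorname{err}_s(D):=\min_{a\text{ affine}}\ \max_{x\in D}|Q_s(x)-a(x)|.$$

We also write $D(x,\rho):=\{x'\in X_0:\|x'-x\|\le\rho\}$.

A *node* is a closed dyadic cube $B\subseteq X_0$ that meets $X$, and its optimal value is $z(B):=\min_{B\cap X}F$. As in [3], subproblems are solved exactly to global optimality. Ties are broken lexicographically, so all quantities below are measurable.

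### 2.1 Lower bounding problem

Let the node $B$ have side $h$ and lowest vertex $x_B$. For each scenario, define a slope $\lambda_s$ and an affine underestimator $\ell_s$ by

$$\lambda_{s,i}:=\frac{Q_s(x_B+h\mathbf e_i)-Q_s(x_B)}{h},\qquad \ell_s(x):=\lambda_s^Tx+\min_{x'\in B}\{Q_s(x')-\lambda_s^Tx'\}.$$

This takes $d+2$ single-scenario solves and no dual iterations. For $J\subseteq\mathcal S$, let

$$F_J(x):=c^Tx+\frac1S\sum_{s\in J}Q_s(x)+\frac1S\sum_{s\notin J}\ell_s(x).$$

Then $F_J\le F$ on $B$, and minimizing $F_J$ is a stochastic program with only $|J|$ scenarios.

Fix a group size $k\ge0$ and set $J_0:=\emptyset$. For $j=0,\dots,\min(k,S)$, compute a minimizer $x^j$ of $F_{J_j}$ over $B\cap X$, and evaluate every $Q_s(x^j)$. If $j<S$, select a scenario $s_j\notin J_j$ with the largest residual $Q_s(x^j)-\ell_s(x^j)$, and set $J_{j+1}:=J_j\cup\{s_j\}$. The lower bound is

$$\beta(B):=\max_jF_{J_j}(x^j).$$

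### 2.2 Upper bounding problem

The points $x^j$ are feasible, so they give the upper bound

$$\alpha(B):=\min_jF(x^j).$$

Thus $\beta(B)\le z(B)\le\alpha(B)$. A node costs at most $(d+k+3)S$ single-scenario solves and $k+1$ solves with at most $k$ scenarios.

For a nonnegative vector $u$, let $T_k(u)$ be the sum of its entries after the $k$ largest have been deleted. The next lemma shows that the gap is unaffected by the $k$ most nonlinear scenarios, although the errors $\operatorname{err}_s(B)$ are never computed.

**Lemma 1** *With $C_0:=2(d+1)(k+1)$, every node satisfies*

$$\alpha(B)-\beta(B)\le\frac{C_0}{S}\,T_k\big(\operatorname{err}_1(B),\dots,\operatorname{err}_S(B)\big).$$

*Proof* Each entry of $\lambda_s$ differs from the corresponding slope of a best affine approximation by at most $2\operatorname{err}_s(B)/h$. The oscillation of $Q_s(x)-\lambda_s^Tx$ on $B$ is therefore at most $\omega_s:=2(d+1)\operatorname{err}_s(B)$. Hence $0\le Q_s-\ell_s\le\omega_s$ on $B$.

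If $S\le k$, the last round minimizes $F$ itself and the gap is zero. Otherwise, let $J^*$ index the $k$ largest $\omega_s$, and put $\omega^*:=\max_{s\notin J^*}\omega_s$. The scenarios $s_0,\dots,s_k$ are distinct, so some $s_j$ lies outside $J^*$. In round $j$, every residual outside $J_j$ is then at most $\omega^*$. Consequently,

$$S\big(F(x^j)-F_{J_j}(x^j)\big)\le k\omega^*+\sum_{s\notin J^*}\omega_s\le(k+1)\,T_k(\omega).\qquad\square$$

## 3 Complexity of branch and bound scheme

We combine these bounds with best-first search, for a tolerance $0<\epsilon\le1$.

> **1. Initialization.** Set $\mathcal B\leftarrow\{X_0\}$, compute $\beta(X_0)$ and $\alpha(X_0)$, and set $\bar\alpha\leftarrow\alpha(X_0)$.
>
> **2. Node selection.** Choose $B\in\mathcal B$ with the smallest $\beta(B)$. If $\bar\alpha-\beta(B)\le\epsilon$, stop and return the point that attains $\bar\alpha$.
>
> **3. Branching.** Split $B$ into $2^d$ equal cubes. Replace $B$ in $\mathcal B$ by those that meet $X$.
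>
> **4. Bounding.** For each new node $B'$, compute $\beta(B')$ and $\alpha(B')$, and set $\bar\alpha\leftarrow\min(\bar\alpha,\alpha(B'))$. Go to Step 2.

**Algorithm 1:** BB scheme with groups of $k$ scenarios

The nodes in $\mathcal B$ always cover $X$, so the selected node has $\beta(B)\le z$. The returned point is therefore $\epsilon$-optimal, and every node that is split satisfies

$$\epsilon<\alpha(B)-\beta(B)\qquad\text{and}\qquad\alpha(B)-z\le\alpha(B)-\beta(B).\tag{3.1}$$

Since $\operatorname{err}_s(B)\le Lh/2$, Lemma 1 shows that a split node has side $h>2\epsilon/(C_0L)$. The algorithm thus terminates, and its tree has at most $C\log(2/\epsilon)$ levels. It remains to bound the number of nodes on each level.

### 3.1 Second-order convergence in expectation

We first show that the recourse value is nearly affine in $\xi$ on average. We then transfer this property from $\xi$ to $x$.

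Fix $\theta$ and $x_0\in X_0$, drop the subscript $\theta$, and let $w:=v(x_0,\cdot)$ on $[-2,2]^{n_\xi}$. Set $\nabla w:=0$ on the boundary of this cube and wherever $w$ is not differentiable. Then $\|\nabla w\|_1\le L$ everywhere. For $\xi\in[-1,1]^{n_\xi}$ and $0<r\le1$, define

$$\eta(\xi,r):=\max_{\|\xi'-\xi\|\le r}\big|w(\xi')-w(\xi)-\nabla w(\xi)^T(\xi'-\xi)\big|.$$

**Lemma 2** *Uniformly in $\theta$ and $x_0$, we have $\int_{[-1,1]^{n_\xi}}\eta(\xi,r)\,d\xi\le Cr^2$.*

*Proof* Let $o_i(\xi)$ be the oscillation of $\partial_iw$ on the cube of radius $r$ about $\xi$. On this cube, the Lipschitz function $\xi'\mapsto w(\xi')-\nabla w(\xi)^T\xi'$ has its $i$th partial derivative bounded by $o_i(\xi)$ almost everywhere. Hence $\eta(\xi,r)\le r\sum_io_i(\xi)$.

Let $Z_{i,t}$ be the boundary of $\{\partial_iw>t\}$. As $(\theta,x_0,t)$ varies, these sets form a definable family, and each has dimension at most $n_\xi-1$. By (F2), the $r$-neighborhood of $Z_{i,t}$ has volume at most $Cr$.

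If $t$ lies strictly between the infimum and supremum of $\partial_iw$ on the cube about $\xi$, then this cube meets $Z_{i,t}$, because it is connected. Fubini's theorem gives

$$\int o_i(\xi)\,d\xi\le\int_{-L}^{L}\operatorname{vol}\{\xi:\operatorname{dist}(\xi,Z_{i,t})\le r\}\,dt\le Cr.\qquad\square$$

**Lemma 3** *Let $\xi\in[-1,1]^{n_\xi}$, and let $\rho>0$ satisfy $r:=L(1+L)\rho\le1$. Then $v(\cdot,\xi)$ is within $5\eta(\xi,r)+r\rho$ of an affine function on $D(x_0,\rho)$.*

*Proof* Write $\xi=(q,b)$, $\eta=\eta(\xi,r)$, and $\nabla w(\xi)=(\bar y,-\mu)$. Fix $x\in D(x_0,\rho)$ and set

$$\Delta f(y):=f(x,y)-f(x_0,y),\quad\Delta g(y):=g(x,y)-g(x_0,y),\quad\psi(x,y):=\Delta f(y)+\mu^T\Delta g(y).$$

By Assumption 1, $\|\Delta g\|\le L\rho$. Moreover, $\Delta f$ and $\Delta g$ change by at most $L\rho\|Py-Py'\|$ when $y$ is replaced by $y'$. Since $\|\mu\|_1\le L$,

$$|\psi(x,y)-\psi(x,y')|\le r\|Py-Py'\|.\tag{3.2}$$

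*A growth inequality.* Suppose that $\|b'-b\|\le r$ and that $y$ is feasible in (2.2) at $(x_0,b')$. For every $q'$ with $\|q'-q\|\le r$,

$$f(x_0,y)+q'^TPy\ge w(q',b')\ge w(\xi)+\bar y^T(q'-q)-\mu^T(b'-b)-\eta.$$

Taking $q'=q+r\operatorname{sign}(\bar y-Py)$ gives

$$f(x_0,y)+q^TPy\ge w(\xi)-\mu^T(b'-b)+r\|Py-\bar y\|-\eta.\tag{3.3}$$

If $y$ is optimal at $(x_0,q,b')$, the left side equals $w(q,b')$, which is at most $w(\xi)-\mu^T(b'-b)+\eta$. In that case

$$r\|Py-\bar y\|\le2\eta.\tag{3.4}$$

Fix a point $y_0$ that is optimal at $(x_0,q,b)$. It satisfies (3.4).

*Lower estimate.* Let $y$ be optimal at $(x,q,b)$. Then $y$ is feasible at $(x_0,b')$ for $b':=b-\Delta g(y)$. By (3.3), (3.2), and (3.4),

$$v(x,\xi)\ge w(\xi)+\psi(x,y)+r\|Py-\bar y\|-\eta\ge w(\xi)+\psi(x,y_0)-3\eta.$$

*Upper estimate.* Now put $b':=b-\Delta g(y_0)$, and let $y'$ be optimal at $(x_0,q,b')$. By (3.4), $r\|Py'-Py_0\|\le4\eta$. The point $y'$ is feasible at $(x,b'')$ for $b'':=b+\Delta g(y')-\Delta g(y_0)$. Since $\|b''-b\|\le2L\rho\le1$, Assumption 2 applies and gives

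$$\begin{aligned}v(x,\xi)&\le v(x,q,b'')+L\|b''-b\|\\&\le w(q,b')+\Delta f(y')+L^2\rho\|Py'-Py_0\|\\&\le w(\xi)+\psi(x,y_0)+\eta+r\|Py'-Py_0\|\\&\le w(\xi)+\psi(x,y_0)+5\eta.\end{aligned}$$

Finally, $\|\nabla_x\psi(x,y_0)-\nabla_x\psi(x_0,y_0)\|_1\le r$ on $D(x_0,\rho)$. Thus $\psi(\cdot,y_0)$ is within $r\rho$ of its linearization at $x_0$. $\square$

**Theorem 1** *Under Assumptions 1–3, for every $s\in\mathcal S$, $x_0\in X_0$, and $\rho>0$,*

$$\mathbb E\operatorname{err}_s(D(x_0,\rho))\le C\phi\rho^2.\tag{3.5}$$

*Consequently, for each $k\ge0$, every fixed node $B$ of side $h$ satisfies $\mathbb E[\alpha(B)-\beta(B)]\le C\phi h^2$.*

*Proof* If $L(1+L)\rho\le1$, combine Lemmas 2 and 3 with the density bound. Otherwise, $\operatorname{err}_s(D(x_0,\rho))\le L\rho\le L^2(1+L)\rho^2$. The second claim follows from Lemma 1. $\square$

### 3.2 Expected number of nodes

Theorem 1 concerns a fixed node, whereas the nodes visited by the algorithm depend on the data. Minimizers are drawn toward kinks of the recourse functions, and at a kink the error has first order. We must therefore control how often several scenarios are strongly nonlinear at the same point.

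The next lemma provides this control. Its proof combines Vitushkin's method of counting cubes through sections (see [22]) with a resampling argument in the style of Clarkson and Shor [5].

**Lemma 4** *Let $m\ge1$ and $0<r\le1$. Let $U_1,\dots,U_m$ be independent random members of a definable family of subsets of $(0,1)^d$. Suppose that $\mathbb P(\zeta\in U_s)\le r$ for every $\zeta$ and $s$. Then $U:=\bigcap_sU_s$ satisfies*

$$\mathbb E\,\mathcal N(U,r)\le Cr^{m-d},$$

*where $C$ depends only on the family and on $m$.*

*Proof* Let $n:=\lceil1/r\rceil$ and consider the grid of mesh $1/n$ on $[0,1]^d$. A *$j$-flat* is obtained by fixing $d-j$ coordinates at grid values, where $0\le j\le d$. There are at most $Cn^{d-j}$ such flats.

For each closed grid cube that meets $U$, choose a face of least dimension that meets $U$, and let $\Pi$ be the flat it spans. The set $U$ avoids the relative boundary of this face. Hence some connected component of $U\cap\Pi$ lies in the relative interior of the face. That component determines the face, and each face belongs to at most $2^d$ cubes. By (F1),

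$$\mathcal N(U,r)\le C\cdot\#\{\text{flats that meet }U\}.\tag{3.6}$$

Fix a $j$-flat $\Pi$. For each $s$, take independent copies $U_s^1=U_s,U_s^2,\dots,U_s^n$. Call $(i_1,\dots,i_m)\in\{1,\dots,n\}^m$ *good* if some point of $\Pi\cap\bigcap_sU_s^{i_s}$ lies in at most $3m$ of the $mn$ sets.

By (F3), the points of $\Pi$ realize at most $C(mn)^j$ membership patterns. A pattern with at most $3m$ members accounts for at most $(3m)^m$ good tuples. There are thus at most $Cn^j$ good tuples. By symmetry, $(1,\dots,1)$ is good with probability at most $Cn^{j-m}$.

Now condition on $U_1,\dots,U_m$, and suppose that $U\cap\Pi$ contains a point $\zeta$. The expected number of other copies containing $\zeta$ is at most $m(n-1)r\le m$. By Markov's inequality, $(1,\dots,1)$ is then good with conditional probability at least $1/2$. It follows that $\mathbb P(U\cap\Pi\ne\emptyset)\le Cn^{j-m}$.

Summing over all flats in (3.6) gives $\mathbb E\,\mathcal N(U,r)\le Cn^{d-m}$. The claim follows because $1/r\le n\le2/r$. $\square$

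We now fix a side length $h$. Choose $K=C_1\phi$, with $C_1\ge4L$ large enough that (3.5) gives $\mathbb E\operatorname{err}_s(D(x,3h))\le Kh^2$ for all $x$, $s$, and $h$. For a node $B$ of side $h$, let $B^+:=(B+[-h,h]^d)\cap X_0$, and define

$$u_s(B):=\frac{\operatorname{err}_s(B^+)}{KSh^2},\qquad\kappa_s(x):=\frac{\operatorname{err}_s(D(x,3h))}{KSh^2}.$$

For $x\in B^+$ we have $B^+\subseteq D(x,3h)$. We also have $\operatorname{err}_s(B^+)\le3Lh/2$. Therefore

$$u_s(B)\le\kappa_s(x)\ \text{ for }x\in B^+,\qquad\mathbb E\,\kappa_s(x)\le\frac1S,\qquad u_s(B)\le\frac1{Sh}.\tag{3.7}$$

**Definition 1** A *type* is a pair $(J,t)$ with $J\subseteq\mathcal S$, of one of two kinds. In the first kind, $|J|\le k$ and $t=1$. In the second kind, $|J|=k+1$ and $t\in\{1,2,4,\dots\}$. A node $B$ *has type* $(J,t)$ if $u=u(B)$ satisfies

$$u_s>t\ \text{ for }s\in J,\qquad u_s\le2t\ \text{ for }s\notin J,\qquad T_k(u)\le2t+\sum_{s\notin J}u_s.$$

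Every node has a type. If at most $k$ entries of $u$ exceed $1$, let $J$ index them and take $t=1$. Otherwise, let $J$ index the $k+1$ largest entries, and choose $t$ so that the smallest of these lies in $(t,2t]$. Types do not depend on $c$. By (3.7), a type with $J\ne\emptyset$ can occur only if $h<1/(tS)$.

For a fixed type, we summarize the scenarios outside $J$ by

$$W_B:=1+\frac1t\sum_{s\notin J}\min(u_s(B),2t).$$

The variable $W_B-1$ is a sum of independent terms in $[0,2]$ with total mean at most $1$. Since $e^a\le1+4a$ on $[0,2]$, we obtain $\mathbb E\,e^{W_B-1}\le e^4$. In particular $\mathbb E\,W_B^{2d}\le C$, and so

$$\mathbb E\big[W_B^d\,\mathbf 1\{W_B>a\}\big]\le C\min(1,a^{-d})\qquad\text{for all }a>0.\tag{3.8}$$

The scenarios inside $J$ enter through $H:=\frac1S\sum_{s\in J}Q_s$. For $x\in X$, let $\partial H(x)$ be the set of Fréchet subgradients of $H$ relative to $X$. These are the vectors $\nu$ such that

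$$H(x')\ge H(x)+\nu^T(x'-x)-o(\|x'-x\|)\qquad\text{as }x'\to x\text{ in }X.$$

With $C_2:=16C_0+18$, define

$$G:=\{(x,\lambda):x\in X,\ Kt\lambda\in\partial H(x),\ \|\lambda\|\le C_2,\ \kappa_s(x)>t\text{ for all }s\in J\},$$

$$\Lambda_B:=\{\lambda:(x,\lambda)\in G\text{ for some }x\in B^+\}.$$

The sets $G$ and $\Lambda_B$ depend only on $(\xi_s)_{s\in J}$, so they are independent of $W_B$.

**Lemma 5** *Fix $\xi_1,\dots,\xi_S$, and let the node $B$ of side $h$ have type $(J,t)$. The probability over $c$ that Algorithm 1 splits $B$ is at most*

$$C\phi\,(KtW_Bh)^d\,\mathcal N(\Lambda_B,h)\ \mathbf 1\Big\{W_B>\frac{\epsilon}{2C_0Kth^2}\Big\}.$$

*Proof* Definition 1 gives $\sum_{s\notin J}u_s\le tW_B$ and $T_k(u)\le2tW_B$. By Lemma 1,

$$\alpha(B)-\beta(B)\le2C_0KtW_Bh^2.$$

Suppose that $B$ is split. By (3.1), the indicator equals one, and some $\hat x\in B\cap X$ satisfies $F(\hat x)\le z+2C_0KtW_Bh^2$.

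For each $s\notin J$, fix a best affine approximation of $Q_s$ on $B^+$. Its slope has norm at most $L+2\operatorname{err}_s(B^+)/h\le4L$. Let $p$ be the sum of these slopes divided by $S$. Then $\|p\|\le4L$, and $p$ does not depend on $c$.

Put $\Phi(x):=H(x)+(c+p)^Tx$. The oscillation of $F-\Phi$ on $B^+$ is at most $2KtW_Bh^2$. Hence

$$\Phi(\hat x)\le\min_{B^+\cap X}\Phi+Mh^2,\qquad M:=(2C_0+2)KtW_B.$$

Let $x'$ minimize $\Phi(x)+2M\|x-\hat x\|_2^2$ over $B^+\cap X$. Comparison with $\hat x$ gives $\|x'-\hat x\|_2\le h/\sqrt2$. Thus $x'$ is a local minimizer over all of $X$, and

$$\nu:=-c-p-4M(x'-\hat x)\in\partial H(x').$$

By (3.7), $hW_B\le2$, so $\|\nu\|\le1+4L+4Mh\le C_2Kt$. Also $\kappa_s(x')\ge u_s>t$ for $s\in J$. Therefore $\nu\in Kt\Lambda_B$, which means that

$$c\in-p-Kt\Lambda_B+[-4Mh,4Mh]^d.$$

The set on the right does not depend on $c$, and its volume is at most $(Kth+8Mh)^d\,\mathcal N(\Lambda_B,h)$. The density bound on $c$ completes the proof. $\square$

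The next lemma uses the fact that subdifferential graphs of definable functions have dimension at most $d$. This fact and its consequences for generic linear costs are developed in [10,11].

**Lemma 6** *If $J=\emptyset$ or $h<1/(tS)$, then $\mathbb E\,\mathcal N(G,h)\le Ch^{-d}(tS)^{-|J|}$.*

*Proof* Let $m:=|J|\le k+1$ and $r:=1/(tS)$.

*Dimension of $G$.* Split $X$ into finitely many definable $C^1$ manifolds $\mathcal M$ on which $H$ is $C^1$. At $x\in\mathcal M$, all elements of $\partial H(x)$ have the same projection onto the tangent space $T_x\mathcal M$. The fiber of $G$ over $x$ therefore has dimension at most $d-\dim\mathcal M$. By (F1), $\dim G\le d$.

*Comparison with a deterministic set.* Now fix one partition of $X$ into definable $C^1$ manifolds $\mathcal M$, chosen independently of the scenarios. Let

$$\Gamma:=\bigcup_{\mathcal M}\{(x,\lambda):x\in\mathcal M,\ \lambda\perp T_x\mathcal M,\ \|\lambda\|_2\le\sqrt d\,C_2\}.$$

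This set is bounded, definable, and of dimension at most $d$.

Let $(x,\lambda)\in G$ with $x\in\mathcal M$. The function $H$ is $(mL/S)$-Lipschitz. Applying the subgradient inequality along curves in $\mathcal M$ shows that the tangential part of $\lambda$ has Euclidean norm at most $mL/(KtS)\le mr$. Hence $(x,\lambda)$ is within $mr$ of a point of $\Gamma$ with the same first component.

If $m=0$, this gives $G\subseteq\Gamma$, and (F2) proves the lemma. Assume from now on that $m\ge1$.

*Covering at scale $r$.* By (F2), $\Gamma$ is the union of the images of at most $C$ definable $C$-Lipschitz maps $\gamma=(\gamma_x,\gamma_\lambda)$ on $(0,1)^d$. For each such map and each $s\in J$, put

$$U_s^\gamma:=\{\zeta\in(0,1)^d:\kappa_s(\gamma_x(\zeta))>t\}.$$

These sets belong to a definable family with parameters $(\theta_s,\xi_s,K,S,h,t)$, and they are independent across $s$. By (3.7) and Markov's inequality, $\mathbb P(\zeta\in U_s^\gamma)\le r$.

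Every point of $G$ is within $mr$ of one of the sets $\gamma(\bigcap_{s\in J}U_s^\gamma)$. Lemma 4 therefore gives $\mathbb E\,\mathcal N(G,r)\le Cr^{m-d}$.

*Covering at scale $h$.* Intersect $G$ with a cube of side $r$, and rescale that cube to $[0,1]^{2d}$. The resulting sets have dimension at most $d$. They belong to a definable family that depends only on the model and on $m$, because $H$ involves only $m$ scenarios and $K,S,h,t$ enter as real parameters.

Since $h<r$, (F2) shows that each such piece of $G$ is covered by $C(r/h)^d$ cubes of side $h$. Consequently,

$$\mathbb E\,\mathcal N(G,h)\le C(r/h)^d\,r^{m-d}=Ch^{-d}r^m.\qquad\square$$

Lemmas 5 and 6 lead to the main theorem.

**Theorem 2** *Let Assumptions 1–3 hold, and let $S\ge1$ and $0<\epsilon\le1$. Put $\tau:=2+\phi/(\epsilon S^2)$. Algorithm 1 returns an $\epsilon$-optimal point of (2.1), and the number $N$ of nodes it generates satisfies*

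$$\mathbb E\,N\le C\phi^{d+1}\Big(\log\frac2\epsilon+\Psi\Big),\qquad\Psi:=\begin{cases}0,&k\ge d,\\ \log^2\tau,&k=d-1,\\ \tau^{\,d-k-1},&0\le k\le d-2.\end{cases}$$

*The constant $C$ depends only on the model and on $k$. The same estimate holds if $\beta(B)$ is replaced by any measurable bound between $\beta(B)$ and $z(B)$.*

*Proof* Let $n(h,J,t)$ be the number of split nodes of side $h$ that have type $(J,t)$. A cube of side $h$ meets at most $5^d$ of the sets $B^+$, so

$$\sum_B\mathcal N(\Lambda_B,h)\le5^d\,\mathcal N(G,h).$$

We take expectations in Lemma 5 and use the independence of $\Lambda_B$ and $W_B$. Together with (3.8), Lemma 6, and $K=C_1\phi$, this gives

$$\mathbb E\,n(h,J,t)\le C\phi^{d+1}\,t^d\,(tS)^{-|J|}\min\big(1,(\phi th^2/\epsilon)^d\big).\tag{3.9}$$

We sum (3.9) over all types and over the at most $C\log(2/\epsilon)$ levels on which splitting can occur.

For types of the first kind, $t=1$ and $\sum_{m\le k}\binom SmS^{-m}\le e$. They contribute at most $C\phi^{d+1}\log(2/\epsilon)$.

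For types of the second kind, there are at most $S^{k+1}$ choices of $J$, and only levels with $h<1/(tS)$ occur. They contribute at most

$$C\phi^{d+1}\sum_{t\in\{1,2,4,\dots\}}t^{\,d-k-1}A_t,\qquad A_t:=\sum_{h<1/(tS)}\min\big(1,(\phi th^2/\epsilon)^d\big).$$

If $k\ge d$, we use $A_t\le C\log(2/\epsilon)$ and $\sum_tt^{\,d-k-1}\le2$.

If $k\le d-1$, we use $\phi th^2/\epsilon\le(\tau/t)(htS)^2$. The values of $htS$ in $A_t$ are less than $1$ and decrease geometrically. Hence

$$A_t\le C\big(1+\log(\tau/t)\big)\ \text{ for }t\le\tau,\qquad A_t\le C(\tau/t)^d\ \text{ for }t>\tau.$$

Summing over $t$ gives $C\log^2\tau$ when $k=d-1$, and $C\tau^{d-k-1}$ when $k\le d-2$.

Each split creates at most $2^d$ nodes, which proves the estimate. If a larger valid lower bound is used, every split node still satisfies (3.1) with the original $\beta$. The proof uses no other property of the search. $\square$

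**Remark** With $k=d$, the expected total number of subproblems is at most $C\phi^{d+1}S\log(2/\epsilon)$, and none contains more than $d$ scenarios.

With $k=0$, the scenarios are fully decoupled, and $\mathbb E\,N\le C\phi^{2d}\log(2/\epsilon)$ whenever $\epsilon\ge S^{-2}$. This tolerance is far below the usual Monte Carlo error of order $S^{-1/2}$. The last statement of Theorem 2 extends this conclusion to the exact Lagrangian dual bound of [4].

## 4 Limits of scenario decomposition

We now show that the group size in Theorem 2 cannot be reduced substantially, even with unlimited effort spent on multipliers, groups, and branching.

**Definition 2** A *$k$-grouping* is a finite family of functions

$$F^I(x)=\pi_I^Tx+\sum_{s\in\mathcal S}\omega_{I,s}Q_s(x),\qquad\omega_{I,s}\ge0,$$

such that $\sum_I\pi_I=c$, $\sum_I\omega_{I,s}=1/S$ for every $s$, and each $F^I$ has at most $k$ positive weights. For a closed axis-parallel box $B$, let $\beta_k^*(B)$ be the supremum of $\sum_I\min_{B\cap X}F^I$ over all $k$-groupings.

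For $k=1$, this is the Lagrangian dual of the non-anticipativity constraints. For larger $k$, the groups may overlap and may change from node to node. The bound of Sect. 2.1 satisfies $\beta\le\beta^*_{\max(k,1)}$: use the last set $J_j$ as one group, and give each remaining scenario its own group with $\pi_s=-\lambda_s/S$.

Consider any BB scheme that branches on boxes and whose lower bounds are at most $\beta_k^*$. When it stops with gap $\epsilon$, its leaves cover $X$ by boxes with $\beta_k^*(B)\ge z-\epsilon$. We call such a cover a *certificate*.

**Theorem 3** *Let $1\le k\le d-3$. There is a semialgebraic instance with $S=k+1$ that satisfies Assumptions 1–3 with $\phi=1$ and has the following property. For all sufficiently small $\epsilon$, with probability at least $\epsilon/C$, every certificate contains at least $\epsilon^{-(d-k)/2}/C$ boxes. Every such BB scheme therefore satisfies*

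$$\mathbb E\,N\ge C^{-1}\epsilon^{\,1-(d-k)/2}\ge C^{-1}\epsilon^{-1/2}.$$

*Proof* The instance has one concave kink that can be canceled only by $k$ convex kinks acting together.

*The instance.* Let $X=X_0$, with center $x^\circ$. Let $A$ be a $k\times d$ matrix all of whose $k\times k$ minors are nonzero, such as $A_{ij}=j^{\,i-1}$. Denote its rows by $a_1^T,\dots,a_k^T$, and put $a_S:=a_1+\dots+a_k$.

Scenario $s$ has one variable $y$ in a sufficiently large compact interval. Its constraint is $a_s^T(x-x^\circ)-y=b_s$, and its cost is $\|x-x^\circ\|_2^2+\vartheta_s|y|$. Here $\vartheta_s=2S$ for $s\le k$, and $\vartheta_S=-S$. There is no $q$. The $b_s$ and the entries of $c$ are independent and uniform on $[-1,1]$.

Writing $\sigma_s(x):=a_s^T(x-x^\circ)-b_s$, we have $Q_s(x)=\|x-x^\circ\|_2^2+\vartheta_s|\sigma_s(x)|$. Assumptions 1–3 hold, and

$$F=R+2\sum_{s\le k}|\sigma_s|-|\sigma_S|,\qquad R(x):=c^Tx+\|x-x^\circ\|_2^2.$$

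*A disc of nearly optimal points.* Let $x^*$ minimize $R$ on $\Pi:=\{\sigma_1=\dots=\sigma_k=0\}$, and write $\nabla R(x^*)=A^T\mu$. Both $x^*-x^\circ$ and $\mu$ are linear in $(c,b_1,\dots,b_k)$. We can thus fix $0<\delta\le1/(2k)$ such that $\|x^*-x^\circ\|\le1/4$ and $\|\mu\|\le1$ on the event

$$\|c\|\le\delta,\qquad|b_s|\le\delta\ \text{ for }s\le k,\qquad\Big|b_S-\sum_{s\le k}b_s\Big|\le\epsilon.$$

For $\epsilon\le1/16$, this event has probability at least $\epsilon/C$. Assume that it occurs.

Then $|\sigma_S-\sum_{s\le k}\sigma_s|\le\epsilon$. Convexity gives $R\ge R(x^*)+\sum_{s\le k}\mu_s\sigma_s$, and so

$$F\ge R+\sum_{s\le k}|\sigma_s|-\epsilon\ge R(x^*)-\epsilon.$$

The $(d-k)$-dimensional disc $D:=\{x\in\Pi:\|x-x^*\|_2^2\le\epsilon\}$ lies in $X_0$. On $D$ we have $F\le R(x^*)+\epsilon\le z+2\epsilon$.

*Each box covers little of the disc.* Let a box $B$ contain $x,x'\in D$. Put $\rho:=\|x-x'\|_2\le2\sqrt\epsilon$ and $\bar x:=(x+x')/2\in D$.

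Every nonzero vector in $\ker A$ has more than $k$ nonzero entries. By compactness, there is a $\delta_1\in(0,1]$, depending only on $A$, such that $|x_i-x_i'|\ge\delta_1\rho$ for some $k$ coordinates $i$. The corresponding columns of $A$ are independent. For each $s\le k$, there is thus a vector $w^s$ supported on these coordinates with

$$Aw^s=\delta_2\rho\,\mathbf e_s,\qquad\|w^s\|_2\le\delta_1\rho/2,$$

where $\delta_2>0$ depends only on $A$. In particular, $\bar x\pm w^s\in B\cap X$ and $\|w^s\|_2^2\le\epsilon$.

Consider a member $F^I$ of any $k$-grouping. If $\omega_{I,S}>0$, then $\omega_{I,s}=0$ for some $s\le k$. Moving from $\bar x$ to $\bar x\pm w^s$ leaves $\sigma_i=0$ for all other $i\le k$, and it changes $\sigma_S$ by $\pm\delta_2\rho$. Averaging $F^I$ over these two points gives

$$\min_{B\cap X}F^I\le F^I(\bar x)+\epsilon\sum_{i\in\mathcal S}\omega_{I,i}-S\,\omega_{I,S}(\delta_2\rho-\epsilon).$$

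If $\omega_{I,S}=0$, the same inequality follows by evaluating at $\bar x$. Summing over $I$ yields

$$\beta_k^*(B)\le F(\bar x)+2\epsilon-\delta_2\rho\le z+4\epsilon-\delta_2\rho.$$

A box in a certificate therefore meets $D$ in a set of diameter at most $5\epsilon/\delta_2$. Since $D$ has radius $\sqrt\epsilon$, comparing $(d-k)$-dimensional volumes shows that at least $\epsilon^{-(d-k)/2}/C$ boxes are needed. $\square$

Theorem 3 is driven by an event of small probability, so it limits the expected tree size rather than the typical one. The wait-and-see bound of [3], in contrast, can cluster on every realization.

**Remark (zero multipliers)** Let $S$ be even, $X=X_0$, and $Q_s(x)=\|x-x^\circ\|_2^2+(-1)^s\sum_ix_i$. This fits our assumptions with a trivial second stage. Here $F=R$, and the minimizer is $x^\circ-c/2\in X_0$. Let $D\subseteq X_0$ be a cube of side $\sqrt{\epsilon/d}$ that contains the minimizer, so that $F\le z+\epsilon$ on $D$.

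If a box $B$ contains $x,x'\in D$, then $B\cap D$ also contains their componentwise minimum and maximum. Evaluating the even scenarios at the minimum and the odd scenarios at the maximum gives

$$\frac1S\sum_s\min_{B\cap X}\,(c^Tx+Q_s)\le z+\epsilon-\tfrac12\|x-x'\|_1.$$

Every leaf must therefore meet $D$ in a set of diameter at most $4\epsilon$. The wait-and-see scheme thus needs $\Omega(\epsilon^{-d/2})$ nodes for every $c$.

**Remark (unperturbed data)** Without perturbations, nearly linear running time is unlikely for any algorithm. Given $A_1,A_2,A_3\subseteq\{0,\dots,M\}$, take $X=[0,1]^2$ and $c=0$. Put $p_1(x)=x_1$, $p_2(x)=x_2$, and $p_3(x)=x_1+x_2$. For each $j$ and each $a\in A_j$, create a scenario with

$$Q(x)=\min\Big(0,\ \Big|p_j(x)-\frac aM\Big|-\frac1{3M}\Big).$$

This is (2.2) at $b=0$, with $y_1\in\{0,1\}$, cost $y_1(|y_2|-1/(3M))$, and constraint $p_j(x)-a/M-y_2=b$. Assumptions 1 and 2 hold.

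If $a_1+a_2=a_3$ for some $a_j\in A_j$, then $Sz=-1/M$. Otherwise at most two scenarios are nonzero at any point, and $Sz\ge-2/(3M)$. The tolerance $\epsilon=1/(4MS)$ distinguishes the two cases. A worst-case running time of $S\cdot\operatorname{polylog}(S/\epsilon)$ would therefore contradict the 3SUM conjecture for polynomially bounded integers [16].

## 5 Conclusions and future work

For randomly perturbed definable programs with finite Lipschitz recourse, nonsmooth recourse functions do not force scenario decomposition to cluster. Finite-difference multipliers and one adaptive group of $d$ scenarios give an expected tree size that is logarithmic in $1/\epsilon$, uniformly in $S$. For $d\ge4$, the smallest group size for which Lagrangian bounds guarantee a polylogarithmic expected tree size is either $d-2$ or $d-1$. We have not determined which.

The results count exact solves of subproblems of fixed size. The constants are not explicit and may grow very quickly with the dimensions of both stages, and we have not tested the scheme numerically. Explicit constants for structured models, and an analysis of discontinuous or infeasible recourse, remain open.
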